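# From One Window to a Whole Session: Routing LLM Repairs under Hidden Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** LLM frameworks for optimization modeling repair a formulation through costly calls, guided by a Simulator that detects violated operating rules. Existing routing theory for such frameworks treats one improvement window with one hidden difficulty. A firm pays for the whole session, in which each rule has its own difficulty and one call may repair many rules. We ask how close a controller can come to the session cost of a clairvoyant, and how the answer depends on the Simulator's report.

**Methodology/results:** We determine the optimal worst-case competitive ratio up to absolute constants. Suppose $n$ rules are violated and each rule, taken alone, admits competitive ratio $\alpha$ at all prices. If the Simulator names up to $k\ge1$ violated rules, the optimal ratio for the session is $\Theta(\alpha(\sqrt{n/k}+\log n))$. If it only counts them, the ratio is $\Theta(\alpha n)$. The guarantee needs no prior, no ordering of models or difficulties, and no independence across rules. When all rules share one ordered difficulty scale and are repaired independently, the optimal ratio is $\Theta(\log\log n)$ with pass/fail reports and $\Theta(\sqrt{\log\log n})$ with counts.

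**Managerial implications:** Routing each window optimally can be very expensive for the session. A Simulator that names violations reduces the worst-case price of hidden difficulty from linear to logarithmic in the number of rules.

**Keywords:** large language models, LLM routing, competitive analysis, verification, stochastic covering

## 1. Introduction

Bu, Tang, and Zhang (2026) introduce OSCAR, in which LLMs revise an optimization model and a Simulator certifies improvements. They analyze the search for one improvement, called a window. Their Escalator policy has expected loss within a factor $5.2\kappa$ of a clairvoyant's, where $\kappa$ depends on the success probabilities but not on prices. To restrict attention to one window, they assume that routing does not affect the number of windows. They also observe experimentally that detailed Simulator reports improve repair, although reports play no part in their routing model.

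A strong model may correct ten errors in one call, while a cheap model corrects one. Routing then determines the number of windows, and the hidden difficulty becomes a vector with one coordinate per rule. The controller must find calls that serve many rules together without knowing what any of them requires.

We give a tight theory for this problem. A price-independent guarantee for one window does extend to the session, through a different policy. The loss in this extension is determined by the Simulator's report.

### 1.1. Our Contributions

- **A tight reduction from sessions to windows.** We define a quantity $\omega$ that equals the best price-independent window ratio up to constants. Theorem 1 gives the optimal session ratio jointly in $\omega$, the number of rules, and the report length. The lower bounds cover all randomized policies.

- **One batch for all difficulty profiles.** Proposition 1 constructs a batch of calls of expected cost at most $B$. For every profile, it leaves an expected fraction at most $\omega C^{\rm CL}/B$ of the rules violated, where $C^{\rm CL}$ is the clairvoyant's cost for that profile.

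- **A nearly constant price on a common scale.** Theorem 2 treats rules that share one ordered table of repair probabilities. The optimal ratio is unbounded but grows extremely slowly.

**Table 1. Optimal worst-case competitive ratios for $n\ge16$ rules.**

| Simulator's report | Arbitrary tables | One ordered table, independent repairs |
|---|---|---|
| Pass/fail | $\Theta(\omega n)$ | $\Theta(\log\log n)$ |
| Number of violations | $\Theta(\omega n)$ | $\Theta(\sqrt{\log\log n})$ |
| Number and up to $k\ge 1$ names | $\Theta(\omega(\sqrt{n/k}+\log n))$ | $\Theta(\sqrt{\log\log n})$ |
| Complete list | $\Theta(\omega\log n)$ | $\Theta(\sqrt{\log\log n})$ |

### 1.2. Managerial Insights

- **Give the report to the router.** In our model, a report does not make any LLM more likely to succeed. Its entire value comes from better allocation of calls.

- **Match the report to the rules.** Names matter when different models suit different kinds of rules. On a common difficulty scale with independent repairs, a count achieves the same worst-case order as a complete list.

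### 1.3. Related Literature

**LLM routing and repair.** The closest work is Bu, Tang, and Zhang (2026), whose window model is our case $n=1$. Cascades choose among models for a single answer (Chen, Zaharia, and Zou 2023, Bouchard 2026). Triage (2026) treats multiple faults by selecting repairs according to cost and posterior coverage. Our analysis uses no prior and bounds total cost against a controller that knows every difficulty.

**Covering under uncertainty.** In stochastic set cover, the coverage probabilities are known (Goemans and Vondrák 2006, Ghuge, Gupta, and Nagarajan 2021). In online set cover, an arriving element reveals which sets cover it (Alon et al. 2009). Square-root ratios arise in universal set cover, where the demanded elements are hidden (Jia et al. 2005). In our problem, even a named rule does not reveal which calls can repair it. Such feedback resembles the trial-and-error model of Bei, Chen, and Zhang (2013). Our Proposition 2 adapts the multiplicative updates of Alon et al. to this setting.

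**Methodological foundations.** Proposition 1 treats calls as public goods and assigns each rule personalized prices. This idea comes from Lindahl equilibrium (Foley 1970) and is closely related to stable lotteries (Cheng et al. 2020) and ordinal Lindahl equilibria (Song and Nguyen 2026). We use it to control failure probabilities for all hidden states at once, without requiring that the states be ordered. Budget doubling (Chrobak et al. 2008) and multiplicative weights (Arora, Hazan, and Kale 2012) are standard.

## 2. The Session Model and a Preliminary Observation

**Model primitives and dynamics.** There are $m$ configurations, with prices $c_a>0$ and smallest price $c_{\min}$. The rules $[n]=\{1,\ldots,n\}$ are initially violated. Rule $i$ has a fixed hidden state $\theta_i$ in a finite set $\Theta_i$. Its known *table* $q^i$ assigns each state $\theta\in\Theta_i$ a nonzero vector $q^i_\theta=(q^i_{a,\theta})_a\in[0,1]^m$. We write $\boldsymbol\theta=(\theta_1,\ldots,\theta_n)$.

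A call to $a$ repairs a random subset of the violated rules. Conditional on everything that precedes the call, including the controller's random choices, it repairs a violated rule $i$ with probability $q^i_{a,\theta_i}$. Dependence across rules is arbitrary. Repaired rules stay repaired, and the session ends when no violation remains.

Stopping with penalty $G$ is represented by a configuration with price $G$ and all repair probabilities equal to one. A state in which only this configuration succeeds is non-improvable. With $n=1$, this recovers the model and loss of Bu, Tang, and Zhang (2026).

**Reports.** After each call, a *$k$-report* gives the number $u$ of violated rules and names $\min\{k,u\}$ of them. The names may be selected by any rule, including one that depends on $\boldsymbol\theta$. Before the first call, any $k$ rules count as named. A *binary report* says only whether the session has ended.

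**Clairvoyant benchmark and competitive ratio.** Let $C(\pi\mid\boldsymbol\theta)$ be the expected total cost of a possibly randomized policy $\pi$. Let $C^{\rm CL}(\boldsymbol\theta)$ be its infimum over policies that know $\boldsymbol\theta$ and see every violation. Define
$$
\operatorname{CR}(\pi)=\sup_{\boldsymbol\theta}\frac{C(\pi\mid\boldsymbol\theta)}{C^{\rm CL}(\boldsymbol\theta)}.
$$
Our policies use only the prices, tables, and reports. Our lower bounds also allow the controller to know the joint repair laws and the reporting rule. Logarithms are natural, and $H_k=\sum_{j\le k}1/j$.

**Limits of window-by-window routing.** Suppose each rule has a specialist of price 1 that repairs only that rule, and a generalist of price 2 repairs all rules. Minimizing the cost of each next improvement costs $n$, although the session can be completed for 2. This gap arises even with no hidden information.

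## 3. Routing Control: The Sweep Policy

### 3.1. From One Window to a Batch of Calls

For a table $q$, define its *window ratio* by
$$
\alpha(q)=\sup_{c>0}\ \inf_\pi\operatorname{CR}(\pi),
$$
evaluated with a single rule. Define its *dispersion* by
$$
\omega(q)=\sup_{x\in\mathbb R_+^m}\ \sum_a x_a\max\{q_{a,\theta}:q_\theta\cdot x\le1\},
\tag{1}
$$
where an empty maximum is zero. Call a table *ordered* if any two of its vectors $q_\theta$ are comparable coordinatewise.

**Lemma 1 (Dispersion).** *Every table satisfies $1\le\omega(q)\le\min\{m,8\alpha(q)\}$. Ordered tables have $\omega(q)=1$. The tables of Bu, Tang, and Zhang (2026) satisfy $\omega(q)\le\kappa$.*

The bound (3) below, with $n=1$, gives $\alpha(q)\le24\omega(q)$. Dispersion and window ratio therefore agree up to constants. For a session, let $\omega=\max_i\omega(q^i)$.

We compare policies with the fractional benchmark
$$
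\Lambda(\boldsymbol\theta)=\min\{c\cdot y:\ y\ge0,\ q^i_{\theta_i}\cdot y\ge1\text{ for all }i\}.
$$

**Lemma 2 (Fractional benchmark).** *We have $c_{\min}\le\Lambda(\boldsymbol\theta)\le C^{\rm CL}(\boldsymbol\theta)$.*

To *run* a vector $x\in\mathbb R_+^m$, draw independent $N_a\sim\operatorname{Poisson}(x_a)$ and call each configuration $N_a$ times, stopping if the session ends. The calls may be made in price order, so each batch can have the Escalator form. The expected cost is at most $c\cdot x$. A violated rule $i$ survives with probability
$$
\mathbb E\prod_a(1-q^i_{a,\theta_i})^{N_a}=e^{-q^i_{\theta_i}\cdot x}.
$$

**Proposition 1 (Sweep).** *For every nonempty set $U$ of rules and every $B>0$, there is $x\ge0$ with $c\cdot x=B$ such that*
$$
\sum_{i\in U}e^{-q^i_{\theta_i}\cdot x}\le\frac{\omega\Lambda(\boldsymbol\theta)}{B}\,|U|
\qquad\text{for every }\boldsymbol\theta.
\tag{2}
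$$
*A random $x$ satisfying (2) in expectation, with $5\omega$ in place of $\omega$, can be computed using polynomially many arithmetic operations and exponentials in the size of the tables.*

Write $\operatorname{Sweep}(U,B)$ for running this vector. It does not depend on $\boldsymbol\theta$, and its construction does not use the value of $\omega$. In the proof, each rule prices a configuration at the largest marginal value that the configuration has in any of that rule's states. Dispersion bounds each rule's total payment, and a fixed point balances these payments against the actual prices. The proofs for this subsection are in Appendix EC.1.

### 3.2. A Tight Competitive Guarantee in the General Case

**Algorithm 1. Sweep Policy with $k$-reports.**

For $B=c_{\min},2c_{\min},4c_{\min},\ldots$, perform the following phase. Stop as soon as the session ends.

1. If $k=0$, run $\operatorname{Sweep}([n],4nB)$.
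2. If $k\ge1$, set $\beta=\lceil\sqrt{n/k}\rceil$ and do the following.
   - Run $\operatorname{Sweep}([n],\beta B)$.
   - Repeat $\lceil8(\beta+H_k)\rceil$ times: let $U$ be the currently named rules and run $\operatorname{Sweep}(U,2B)$.

Let $f(n,0)=n$ and $f(n,k)=\sqrt{n/k}+\log n$ for $1\le k\le n$. The following is our main result.

**Theorem 1 (From windows to sessions).**

*(i) In every instance, Algorithm 1 satisfies*
$$
\operatorname{CR}\le
\begin{cases}
24\,\omega n,&k=0,\\
108\,\omega\big(\lceil\sqrt{n/k}\rceil+H_k\big),&k\ge1.
\end{cases}
\tag{3}
$$
*In particular, $\operatorname{CR}=O\big(f(n,k)\max_i\alpha(q^i)\big)$. For $k=0$, binary reports suffice.*

*(ii) There is an absolute constant $c_0>0$ such that, for every $n$, $0\le k\le n$, and $w\ge1$, some instance with $\omega\le w$ forces every randomized policy to have*
$$
\operatorname{CR}\ge c_0\,w\,f(n,k).
$$
*The instance can be chosen with all repair probabilities in $(0,1)$, distinct prices, and each configuration dominating every cheaper one on all rules and states. For $w=1$, its tables are ordered.*

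The opening sweep reduces the expected number of violations to $n/\beta$ once $B$ is large enough. Each later sweep repairs at least half of the named rules in expectation. Balancing these two costs gives $\sqrt{n/k}$, and the last $k$ rules give the logarithm. Part (ii) shows that both terms are necessary, and that they must multiply the window ratio. The proofs are in Appendices EC.2 and EC.3. Using the computable version of Proposition 1 multiplies (3) by five.

With complete lists, revisions may also introduce errors. If a call that repairs $j$ rules breaks at most $\eta j$ previously repaired rules, for a known $\eta<1$, the guarantee becomes $O(\omega\log(2n)/(1-\eta))$ (Appendix EC.2).

The square-root lower bound uses a very large menu. For smaller menus, one name already gives a polylogarithmic guarantee.

**Proposition 2 (Small menus).** *For $k\ge1$, there is a policy with $\operatorname{CR}\le36\,\omega\log(2m)\log(4n)$.*

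### 3.3. Tight Guarantees on a Common Difficulty Scale

**Assumption 1.** *All rules have the same ordered table. Conditional on the past, a call repairs the violated rules independently.*

Each rule still has its own hidden state.

**Theorem 2 (Common scale).** *Let $n\ge16$. The supremum, over instances satisfying Assumption 1, of the optimal competitive ratio is*

*(i) $\Theta(\log\log n)$ with binary reports;*

*(ii) $\Theta(\sqrt{\log\log n})$ with $k$-reports, uniformly over $0\le k\le n$.*

Under independence, even the clairvoyant must accumulate a hazard of about $\log j$ on the $j$th hardest rule. This requirement changes by only a constant factor between ranks $j$ and $j^2$. The session therefore reduces to about $\log\log n$ auxiliary rules, and the violation count serves to name one of them. For the lower bound, a large population of easy errors conceals a smaller population of harder ones. Appendix EC.4 contains the proof.

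## 4. Conclusion and Future Research Directions

A price-independent routing guarantee for one window extends to a session in which routing determines the number of windows. The optimal worst-case loss is linear in the number of rules with counts alone, a square root with one named violation, and logarithmic with a complete list.

Three limitations suggest further work. We assume known tables, so their estimation remains to be studied. A rule's repair probability does not depend on which other rules are satisfied, which excludes prerequisite structure. Finally, our constants are not optimized, and we have not tested the policies on LLMs.

---

# E-Companion

All lower bounds use the same averaging argument. If every deterministic policy has average cost at least $F$ under a prior, then every randomized policy has $\operatorname{CR}\ge F/\mathbb E C^{\rm CL}$.

## EC.1. Proofs for Section 3.1

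### EC.1.1. Proof of Lemma 1

Call a state *admissible* for $x$ if $q_\theta\cdot x\le1$. Every term in (1) is at most one, so $\omega(q)\le m$. Choosing $x$ with $q_\theta\cdot x=1$ for some state gives $\omega(q)\ge1$. In an ordered table, the easiest admissible state attains all the maxima, so $\omega(q)=1$.

In Bu, Tang, and Zhang (2026), the definition of $\kappa$ provides weights $s_a>0$ and numbers $\tau_\theta\ge0$ with
$$
\tau_\theta s_a\le-\log(1-q_{a,\theta})\le\kappa\tau_\theta s_a
$$
for all configurations other than stopping. Let $\theta_0$ maximize $\tau_\theta$ among admissible states. Every admissible $\theta$ satisfies
$$
q_{a,\theta}\le1-e^{-\kappa\tau_{\theta_0}s_a}\le\kappa(1-e^{-\tau_{\theta_0}s_a})\le\kappa q_{a,\theta_0}.
$$
The outer inequality also holds for stopping. Hence $\omega(q)\le\kappa$.

It remains to prove $\omega(q)\le8\alpha(q)$. Fix $x$ for which the sum in (1), denoted $\Omega$, is positive. Let $r_a$ be the maximum in term $a$, attained at an admissible state $\theta(a)$. Put $\nu_a=x_ar_a$ and $P=\{a:\nu_a>0\}$. For $b\in P$, define
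$$
K_b=\sum_{a\in P}\nu_a\,q_{b,\theta(a)}/r_b.
$$
Admissibility gives
$$
\sum_{b\in P}\nu_bK_b=\sum_{a\in P}\nu_a\sum_{b\in P}x_bq_{b,\theta(a)}\le\Omega.
$$
Thus $S=\{b\in P:K_b\le2\}$ has total weight $\nu(S)\ge\Omega/2$.

Set $c_b=r_b$ for $b\in S$ and $c_b=\Omega/4$ otherwise. Draw $a\in S$ with probability $\nu_a/\nu(S)$, and let the state be $\theta(a)$. By repeating $a$, the clairvoyant pays one in expectation. Every configuration $b$ has prior success probability at most $4c_b/\Omega$.

With one rule, a deterministic policy is a fixed sequence of calls. By the union bound, it finishes at total cost at most $t$ with probability at most $4t/\Omega$. Its average cost is therefore at least
$$
\int_0^{\Omega/4}(1-4t/\Omega)\,dt=\Omega/8.
$$
Taking the supremum over $x$ completes the proof. ∎

### EC.1.2. Proof of Lemma 2

Take any clairvoyant policy with finite expected cost, and let $y_a$ be its expected number of calls to $a$. Rule $i$ is repaired almost surely. Summing its conditional repair probabilities over calls gives $1\le q^i_{\theta_i}\cdot y$. Thus $y$ is feasible, and its cost $c\cdot y$ is the policy's expected cost. Finally, every feasible $y$ has $\sum_ay_a\ge1$, so $\Lambda\ge c_{\min}$. ∎

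### EC.1.3. Proof of Proposition 1

Define the continuous functions
$$
p^i_a(x)=\max_{\theta\in\Theta_i}q^i_{a,\theta}e^{-q^i_\theta\cdot x},
\qquad p(x)=\sum_{i\in U}p^i(x).
$$
Use $e^{-v}=\int_0^\infty\mathbf 1\{v\le z\}e^{-z}dz$ and apply (1) to $x/z$. This gives
$$
x\cdot p^i(x)\le\int_0^\infty\sum_ax_a\max\{q^i_{a,\theta}:q^i_\theta\cdot x\le z\}\,e^{-z}dz
\le\int_0^\infty\omega ze^{-z}dz=\omega.
\tag{EC.1}
$$
If $y$ attains $\Lambda(\boldsymbol\theta)$, then
$$
\sum_{i\in U}e^{-q^i_{\theta_i}\cdot x}
\le\sum_{i\in U}(q^i_{\theta_i}\cdot y)\,e^{-q^i_{\theta_i}\cdot x}
\le y\cdot p(x).
\tag{EC.2}
$$

**Existence.** Let $X=\{x\ge0:c\cdot x=B\}$. By Brouwer's theorem, the map that sends $x$ to the Euclidean projection of $x+p(x)$ onto $X$ has a fixed point. At this point, $x'\cdot p(x)\le x\cdot p(x)$ for all $x'\in X$. Taking the vertices of $X$ and using (EC.1) gives
$$
p_a(x)\le\omega|U|c_a/B\qquad\text{for all }a.
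$$
Substituting into (EC.2) proves (2).

**Computation.** Start with weights $v_a=1$. For $T=\lceil m\log m\rceil+1$ iterations, compute
$$
z_a=\frac{v_a}{\sum_bv_b},\qquad
x_a=\frac{B}{c_a}\Big(\frac{z_a}{2}+\frac1{2m}\Big),\qquad
g_a=\frac{Bp_a(x)}{|U|c_a},
$$
and multiply each $v_a$ by $1+g_a/m$.

By (EC.1), $z\cdot g\le2\omega$. Also $x_ap^i_a(x)\le\sup_{v\ge0}ve^{-v}=1/e$, so $g_a\le2m/e\le m$. Since $1+v\ge2^v$ on $[0,1]$, the final weights satisfy
$$
2^{\sum_tg_{a,t}/m}\le v_a\le\sum_bv_b\le me^{2\omega T/m}.
$$
Hence the average of $g_{a,t}$ over iterations is at most $(1+2\omega)/\log2\le5\omega$. Return a uniformly random iterate $x$ and apply (EC.2). ∎

## EC.2. Proofs of the Competitive Guarantees (Section 3.2)

**Lemma EC.1 (Doubling).** *Consider phases with $B=2^jc_{\min}$, $j\ge0$. Suppose that, conditional on the past, a phase has expected cost at most $KB$. Suppose also that it finishes with conditional probability at least $3/4$ whenever $B\ge B^*$, where $B^*\ge c_{\min}$. Then the total expected cost is at most $6KB^*$.*

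*Proof.* Let $B'\le2B^*$ be the first budget that is at least $B^*$. Earlier phases cost at most $KB'$ in total. The remaining phases cost at most $KB'\sum_{j\ge0}(2/4)^j=2KB'$. ∎

### EC.2.1. Proof of Theorem 1(i)

Take $B^*=\omega\Lambda(\boldsymbol\theta)$ and consider a phase with $B\ge B^*$.

If $k=0$, Proposition 1 leaves at most $1/4$ violated rules in expectation. Markov's inequality and Lemma EC.1, with $K=4n$, give the claim.

If $k\ge1$, define
$$
\phi(u)=\sum_{j=1}^u\frac1{\min\{j,k\}}\le\frac uk+H_k.
$$
After the opening sweep, $\mathbb Eu\le n/\beta$, so $\mathbb E\phi(u)\le\beta+H_k$.

A later sweep that starts with $u>0$ repairs at least $\min\{k,u\}/2$ rules in expectation. Each repair lowers $\phi$ by at least $1/\min\{k,u\}$. The expected decrease is therefore at least $1/2$. After $M$ such sweeps,
$$
\frac M2\Pr(\text{unfinished})\le\beta+H_k.
$$
With $M=\lceil8(\beta+H_k)\rceil$, this probability is at most $1/4$. The phase has expected cost at most $(\beta+2M)B\le18(\beta+H_k)B$. Lemmas EC.1 and 2 give (3), and Lemma 1 gives the bound in terms of $\alpha$. ∎

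**Revisions that introduce errors.** Let $k=n$, and suppose each call breaks at most $\eta$ times as many rules as it repairs. Lemma 2 still holds because every rule must be repaired at least once. For $B\ge B^*$, a sweep of the $u$ violated rules makes at least $u/2$ repairs in expectation. The count never increases, and it falls by at least $(1-\eta)u/2$ in expectation. Thus $\phi\le H_n$ falls by at least $(1-\eta)/2$ per sweep. Using $\lceil8H_n/(1-\eta)\rceil$ sweeps per phase proves the stated extension.

### EC.2.2. Proof of Proposition 2

Let $L=\log(4n)$. A phase with budget $B$ sets $x_a=B/(2mc_a)$ and runs $Lx$. It then proceeds in an auxiliary continuous time. With $i$ the first currently named rule, increase $x$ according to
$$
\dot x_a=x_ap^i_a(x)/c_a,
$$
and call configuration $a$ at Poisson rate $L\dot x_a$. End the phase when $c\cdot x=B$ or the session finishes. The rate of increase of $c\cdot x$ is bounded away from zero during the phase, so the phase terminates. Its expected cost is at most $LB$.

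For each $i$, consider
$$
\mathbf 1\{i\text{ is violated}\}\exp(Lq^i_{\theta_i}\cdot x).
$$
It has mean at most one after the opening batch. It is a bounded martingale thereafter, because its exponential growth rate equals the rate at which it jumps to zero. By the maximal inequality and a union bound, with probability at least $3/4$ no rule is ever violated while $q^i_{\theta_i}\cdot x\ge1$.

On this event, the named rule satisfies $p^i_a(x)\ge q^i_{a,\theta_i}/e$. If $y$ attains $\Lambda$, then
$$
\frac{d}{dt}\sum_ac_ay_a\log x_a=y\cdot p^i(x)\ge1/e.
$$
Each $x_a$ grows by a factor at most $2m$, so the phase lasts at most $e\Lambda\log(2m)$ units of time. By (EC.1), $c\cdot x$ grows at rate at most $\omega$ from its initial value $B/2$. If $B\ge6\omega\Lambda\log(2m)$, it cannot reach $B$, so the session finishes. Lemmas EC.1 and 2 complete the proof. ∎

## EC.3. Proof of the Lower Bound in Theorem 1(ii)

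### Step 1: Three ordered instances

The following instances have unit prices and ordered tables with entries in $\{0,1\}$. A uniformly random target configuration $z$ determines the profile and repairs all rules in one call. Unused rules are repaired by every call. Reports name the violated rules of lowest index.

**Counts only.** There are $n$ configurations. Any call repairs an easy rule, while a hard rule $i$ is repaired only by configuration $i$. Only rule $z$ is hard. Every incorrect call leaves a count of one, so at least $n/2$ calls are needed on average.

**The logarithmic term.** For $n\ge2$, let $d=\lfloor\log_2n\rfloor$. Index rules and configurations by $\{0,1\}^d$, and let $\ell(\cdot,\cdot)$ be the length of the common prefix. For states $\theta\in\{0,\ldots,d\}$, set
$$
q^i_{a,\theta}=\mathbf 1\{\ell(i,a)\ge\theta\},
\qquad\theta_i=\ell(i,z).
$$
A call with $\ell(a,z)=p$ repairs exactly the violated rules with $\ell(i,z)\le p$. Its outcome is determined by the first $\min\{p+1,d\}$ bits of $z$. Reveal these bits to the controller.

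The unrevealed bits remain uniform. A call therefore reveals at least $j$ new bits with probability at most $2^{1-j}$, and at most two new bits in expectation. Rule $z$ is repaired only by calling $z$, at which point all $d$ bits are revealed. At least $d/2$ calls are needed on average, even with complete lists.

**The square-root term.** For $k\ge1$, let $s=\lfloor\sqrt{n/k}\rfloor$. Arrange blocks of $k$ rules in an $s\times s$ grid, indexed row by row. A configuration $a\in[s]^s$ selects one block in each row. It repairs all easy rules and the hard rules in its selected blocks. Exactly the blocks selected by $z$ are hard.

After each call, reveal the rows in which $a_j=z_j$. The report additionally identifies the hard block in the first unrepaired row. Call a row *open* if it has been neither matched nor named, and let $T=\lfloor s/4\rfloor$.

During the first $T$ calls, the target in an open row is conditionally uniform on at least $s-T$ blocks. The expected number of rows matched while open is thus at most $Ts/(s-T)\le s/3$. At most $T$ rows are named, so finishing within $T$ calls requires at least $3s/4$ such matches. This has probability at most $4/9$. The average number of calls is at least $5(T+1)/9\ge5s/36$.

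For every $n$ and $k$, one of these instances requires $F=\Omega(f(n,k))$ calls on average. Fix it, and let $m$ be its number of configurations.

### Step 2: Multiplication by $w$

Replace each configuration by $K$ copies. A rule's state is now a pair $(\theta_i,\xi)$, where $\xi$ is one of the $mK$ copies. Copy $\xi$ keeps its original repair probability, and all other copies have their probabilities divided by $w$. Each call draws one uniform number in $(0,1)$ and repairs the violated rules whose repair probabilities exceed it.

Among the admissible states in (1), choose one with the easiest first coordinate. Its vector, multiplied by $w$, dominates every admissible vector. Hence $\omega\le w$.

In the prior, give all rules the same $\xi$, a uniformly random copy of $z$. The clairvoyant pays one.

Consider a reference process in which every copy has its original effect with probability $1/w$ and otherwise does nothing. Tell the controller which calls take effect. These calls form a randomized policy for Step 1, so the total number $N$ of calls satisfies $\mathbb EN\ge wF$.

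Let $T=\lceil wm\rceil$. Any policy can be interrupted after $T$ calls and completed at expected cost at most $wm$, by repeating each original configuration until it takes effect. Therefore
$$
wF\le\mathbb E\min\{N,T\}+wm\Pr(N>T)\le2\,\mathbb E\min\{N,T\}.
$$
The actual and reference processes can be coupled until $\xi$ is called. In the reference process, this happens within $T$ calls with probability at most $T/K$. In the actual instance, every policy consequently satisfies
$$
\mathbb E\min\{N,T\}\ge wF/2-T^2/K.
\tag{EC.3}
$$

### Step 3: Ordering configurations by price and capability

Number the configurations $1,\ldots,M$. For $0<\varepsilon<1/2$, give configuration $a$ the price $c_a=\varepsilon^{2(M+1-a)}$. A call now performs the call of Step 2 with probability $c_a$, repairs everything with probability $\varepsilon c_a$, and is idle otherwise.

An entry $q$ becomes $c_a(q+\varepsilon)\in(0,1)$. Since $\varepsilon c_{a+1}>2c_a$, each configuration dominates all cheaper ones. The domination argument in Step 2 still gives $\omega\le w$, and the tables are ordered when $w=1$. The clairvoyant pays at most one in expectation.

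Expected cost equals the expected number of non-idle calls divided by $1+\varepsilon$. Idle calls carry no information. The added outcome that repairs everything occurs within the first $T$ non-idle calls with probability at most $T\varepsilon$. By (EC.3), every policy has average cost at least
$$
\frac{wF/2-T^2/K-T^2\varepsilon}{1+\varepsilon}\ge\frac{wF}4
$$
for large $K$ and small $\varepsilon$. ∎

## EC.4. Proof of Theorem 2 (Section 3.3)

Write $h_{a,\theta}=-\log(1-q_{a,\theta})\in[0,\infty]$ for the hazard of a call. Under Assumption 1, we may give each rule an independent hidden $\operatorname{Exp}(1)$ threshold. The rule is repaired when its accumulated hazard reaches that threshold.

### EC.4.1. Upper Bounds

Rank the rules from hardest to easiest. Put $L_r=2^r$, $n_0=1$, and $n_{r+1}=2^{L_r}$. Let $R$ be the smallest integer with $n<n_R$, so $R=O(\log\log n)$. For $0\le r<R$, block $r$ consists of the rules with ranks in $[n_r,n_{r+1})$.

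Create an auxiliary rule $r$ with the known ordered table
$$
\tilde q^{\,r}_{a,\theta}=1-(1-q_{a,\theta})^{1/L_r}.
$$
Its hidden state $\tilde\theta_r$ is the state of the rule ranked $n_r$.

**The auxiliary benchmark.** Take a clairvoyant policy with finite expected call counts $y$. Let $Z$ be the total hazard that its calls accumulate in state $\tilde\theta_r$. The $n_r$ hardest rules receive no more hazard than this and are all repaired. Thus $Z\ge W$, where $W$ is the maximum of $n_r$ independent unit exponentials.

The variable $W$ is distributed as a sum of independent exponentials with rates $1,\ldots,n_r$. Since $H_{n_r}\ge1+\frac12\log_2n_r\ge L_r/4$,
$$
\mathbb Ee^{-W/L_r}=\prod_{j=1}^{n_r}\Big(1+\frac1{jL_r}\Big)^{-1}
\le\frac1{1+H_{n_r}/L_r}\le\frac45.
$$
Subadditivity of $1-e^{-v}$ now gives
$$
\tilde q^{\,r}_{\tilde\theta_r}\cdot y\ge\mathbb E(1-e^{-Z/L_r})\ge1/5.
$$
The fractional benchmark for the auxiliary rules is therefore at most $B^*:=5C^{\rm CL}(\boldsymbol\theta)$.

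**From auxiliary rules to blocks.** Consider at most $e^{L_r}$ violated rules, all of rank at least $n_r$, and run $x$. Given the Poisson counts, each survives with probability at most $P=\prod_a(1-q_{a,\tilde\theta_r})^{N_a}$. Hence
$$
\Pr(\text{some survive})\le\mathbb E\min\{1,e^{L_r}P\}
\le e\,\mathbb EP^{1/L_r}
=e\cdot e^{-\tilde q^{\,r}_{\tilde\theta_r}\cdot x}.
\tag{EC.4}
$$
We apply Proposition 1 to the auxiliary tables, which have dispersion one, in phases with doubling budgets. Consider a phase with $B\ge B^*$.

**Binary reports.** Sweep all auxiliary rules with budget $12RB$. By (2) and (EC.4), the expected number of blocks containing a violation is at most $e/12<1/4$. Lemma EC.1 gives ratio $O(R)$.

**Counts.** Let $\beta=\lceil\sqrt R\rceil$. First sweep all auxiliary rules with budget $\beta B$. At most $e\beta$ blocks then contain a violation, in expectation.

Next repeat the following step $24\beta$ times. If the count is $u\ge1$, choose $r$ with $n_r\le u<n_{r+1}$ and sweep auxiliary rule $r$ alone with budget $6B$. At least one violated rule has rank $n_r$ or greater, and there are fewer than $e^{L_r}$ such rules. By (EC.4), all of them are repaired with probability at least $1-e/6>1/2$. This clears at least one block.

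Thus $12\beta\Pr(\text{unfinished})\le e\beta$ at the end of the phase. Lemma EC.1 gives ratio $O(\sqrt R)$. ∎

### EC.4.2. Lower Bounds

Every competitive ratio is at least one, so we may take $n$ large. For an integer $s$, define grades $r=1,\ldots,s^2$, from easiest to hardest, with new scales
$$
L_r=s\,8^{s^2-r}.
$$
Choose the largest $s$ with $e^{2L_1}\le n$. Then $s^2=\Theta(\log\log n)$.

A configuration is a set $a$ of grades and has price one. Its hazard on grade $r$ is
$$
h_{a,r}=\max\{L_j:j\in a,\ j\ge r\}.
$$
An additional grade 0 is repaired by every call. The table is ordered.

Call grade $r\ge1$ *worn* once its accumulated hazard is at least $L_r/2$. Each call satisfies $\sum_rh_{a,r}/L_r\le8|a|/7$. Consequently,
$$
t\text{ calls with }|a|\le b\text{ wear at most }3bt\text{ grades}.
\tag{EC.5}
$$

**Binary reports.** Let the configurations be singletons. Choose a grade $r$ uniformly, give it $\lceil e^{L_r}\rceil$ rules, and give all other rules grade 0. Repeating $\{r\}$ leaves a violation after $l$ calls with probability at most $2e^{(1-l)L_r}$, so the clairvoyant pays at most three.

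A deterministic policy is a fixed sequence. By (EC.5), grade $r$ is unworn after $\lfloor s^2/6\rfloor$ calls with probability at least $1/2$. In that case, all its rules are repaired with probability at most $\exp(-e^{s/2})$. The ratio is $\Omega(s^2)$.

**Complete lists.** Split the grades into $s$ consecutive rows of length $s$. A configuration selects one grade from each row. Choose a target $z=(z_1,\ldots,z_s)$ uniformly. Independently give grade $z_j$ a $\operatorname{Poisson}(e^{L_{z_j}})$ number of rules. Pad with grade 0 and assign labels uniformly at random. If the Poisson total exceeds $n$, use only grade 0. This exception has probability at most $2e^{-L_1}$.

Repeating $z$ leaves a violation after $l\ge2$ calls with probability at most $se^{(1-l)s}$. Hence $\mathbb EC^{\rm CL}\le3$.

Let $u_t$ count the violated rules of positive grade after $t$ calls, and reveal $u_0$. Since labels are exchangeable, each new violated set is a uniform subset of the preceding one, given its size and $z$. A randomized policy that sees counts can therefore simulate complete lists.

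Fix a deterministic policy based on counts. Extend it to all count sequences and let it keep calling after completion. We may analyze the untruncated Poisson model, changing probabilities by $o(1)$.

Let $T=\lfloor s/10\rfloor$. Let $\tau_j$ be the first time that $z_1,\ldots,z_j$ are all worn, capped at $T$, and put $\tau_0=0$. Call row $j$ *lucky* if $z_j$ is worn at time $\tau_{j-1}$. Row 1 is never lucky. If all target grades are worn by time $T$, every unlucky row has $\tau_j>\tau_{j-1}$. At least $s-T$ rows must then be lucky.

**Lemma EC.2 (Easy errors conceal hard errors).** *Fix $z$ and $j\ge2$. Removing all rules in rows $j,\ldots,s$ changes the law of*
$$
Y_j=(u_0,\ldots,u_{\tau_{j-1}-1})
$$
*by at most $\delta=\sqrt{2T}\,e^{-s}$ in total variation.*

*Proof.* Let $Z_r(t)$ be the accumulated hazard on grade $r$, and put
$$
\mu_t=\sum_{l=1}^se^{L_{z_l}-Z_{z_l}(t)}.
$$
Let $\tilde\mu_t$ be the same sum over $l<j$. For a fixed call sequence, Poisson splitting gives
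$$
u_0\sim\operatorname{Poisson}(\mu_0),\qquad
u_{t+1}\mid u_0,\ldots,u_t\sim\operatorname{Binomial}(u_t,\mu_{t+1}/\mu_t).
$$
These formulas also hold for the adaptive policy, because each count history determines the calls that produce it. In particular, $u_t/\mu_t$ is a martingale with mean one. After removal, the formulas hold with $\tilde\mu$ in place of $\mu$.

Whether $u_{t+1}$ belongs to $Y_j$ is determined by $u_0,\ldots,u_t$. If it does, some $r\in\{z_1,\ldots,z_{j-1}\}$ is unworn at time $t+1$. Its surviving Poisson mean is at least $A=e^{L_r/2}$. The total initial mean of the removed rows is at most $V=2e^{L_r/8}$.

For the calls determined by this history, let $\lambda_1$ and $\lambda_2$ be the Poisson means of rules in rows before $j$ that are repaired by call $t+1$ and that survive it, respectively. Define $\lambda'_1,\lambda'_2$ similarly for the removed rows. The removed grades are harder than $r$, so if the call is $a$,
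$$
\lambda_1\ge Aq_{a,r},\quad\lambda'_1\le Vq_{a,r},\quad
\lambda_2\ge A,\quad\lambda'_1+\lambda'_2\le V.
$$
The Kullback–Leibler divergence satisfies
$$
D\big(\operatorname{Poisson}(\lambda+\lambda')\,\|\,\operatorname{Poisson}(\lambda)\big)
=(\lambda+\lambda')\log(1+\lambda'/\lambda)-\lambda'\le\lambda'^2/\lambda,
$$
and is zero when both means vanish. The divergence between the two pairs of independent Poisson counts is therefore at most
$$
V^2/A=4e^{-L_r/4}\le4e^{-2s},
$$
where we used $L_r\ge8s$.

Condition each pair on its sum. The chain rule gives $\mu_td_t\le4e^{-2s}$, where $d_t$ is the divergence between Bernoulli laws with means $\mu_{t+1}/\mu_t$ and $\tilde\mu_{t+1}/\tilde\mu_t$. The observed binomial step has conditional divergence
$$
u_td_t\le4e^{-2s}u_t/\mu_t.
$$
Its expected contribution is at most $4e^{-2s}$. The Poisson estimate gives the same bound for $u_0$. Since $Y_j$ has at most $T$ entries, its total divergence is at most $4Te^{-2s}$. Pinsker's inequality proves the lemma. ∎

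Let $F_j(t)$ be the fraction of row $j$ that is worn at time $t$. The record $Y_j$ determines the first $\tau_{j-1}$ calls. After rows $j,\ldots,s$ are emptied, $z_j$ is uniform and independent of that record. Applying Lemma EC.2 twice gives
$$
\Pr(\text{row }j\text{ is lucky})
\le\mathbb EF_j(\tau_{j-1})+2\delta
\le\mathbb EF_j(T)+2\delta.
$$
By (EC.5), $\sum_jF_j(T)\le3T$. Markov's inequality yields
$$
\Pr(\text{all target grades are worn by time }T)\le\frac{3T+2s\delta}{s-T}\le\frac13+o(1).
$$

The number of grade-$z_j$ rules with thresholds above $L_{z_j}/2$ is Poisson with mean $e^{L_{z_j}/2}$. Finishing while some target grade is unworn therefore has probability at most $s\exp(-e^{s/2})=o(1)$.

Every policy thus has average cost at least $(2/3-o(1))T$, while $\mathbb EC^{\rm CL}\le3$. The ratio is $\Omega(s)=\Omega(\sqrt{\log\log n})$. A complete list determines the $k$-report that names the lowest-indexed violations, so the bound holds for every $k$. ∎
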